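# Exact Bias Correction of the Diagonal Linear Discriminant Boundary after Gene Selection, with a Sharp Lower Bound at Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

**Summary.** The bias correction of Huang, Tong, and Zhao (2010) for diagonal linear discriminant analysis treats the $p$ genes in the classifier as fixed. In applications they are the top $p$ of $G$ genes, ranked by $F$-ratios on the training data. We study how well the decision boundary can be corrected after this selection, for independent normal genes whose unknown variances are common to the classes. A closed-form sum over the discarded genes removes the bias of every pairwise boundary exactly, given three or more residual degrees of freedom. For two classes and $n\geq7$ samples, the mean squared error of the corrected boundary, relative to the test-sample variance of the score, is at most an explicit constant depending only on the class sizes. No boundary has a smaller worst-case constant when the class sizes are fixed, $p\to\infty$, and $p/G\to0$. In that limit, for unbalanced designs, the worst-case risk of the existing correction is larger by a factor of order at least $p$.

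**Key words:** Bias correction; Diagonal discriminant analysis; Gene selection; Minimax lower bound; Unbalanced design.

## 1. Introduction

Diagonal linear discriminant analysis (DLDA) is a standard classifier for data with many features and few samples (Dudoit, Fridlyand, and Speed, 2002). With unequal class sizes, its scores favor the larger class. Huang, Tong, and Zhao (2010), building on Moran and Murphy (1979), removed this bias for a fixed set of $p$ genes. They showed that the corrected rule, BLDA, estimates the scores better under quadratic loss and can raise the class-weighted accuracy. Wang and Jiang (2018) gave asymptotic intercept corrections for regularized discriminant analysis.

In the case studies of Huang et al., the genes are first ranked on the training data by the ratio of between-class to within-class sums of squares. Their correction does not account for this step. Existing remedies for selection effects split the sample (Mojiri, Khalili, and Zeinal Hamadani, 2022), use a prior (Li, Zhang, and Neal, 2008), or estimate effect sizes by empirical Bayes (Efron, 2009). For related optimization problems with known variances, Gupta, Huang, and Rusmevichientong (2021) trade bias against variance through a tuning parameter. An exact correction might seem impossible, since the mean of a normal population selected for having the largest sample mean has no unbiased estimator (Putter and Rubinstein, 1968).

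In this article, we show that an exact correction exists because the ranking uses estimated variances. It is an instance of the "$u,v$" method of Robbins (1988), and its form resembles the estimator of a selected exponential mean of Sackrowitz and Samuel-Cahn (1984). To our knowledge the formula is new. For two classes we bound its risk for every $G$ and $p$, and prove that the constant cannot be improved as $p\to\infty$ and $p/G\to0$ with fixed class sizes. The closest earlier lower bound is that of Zhang (2005), who proved the efficiency of $u,v$ estimators for a fixed summand and a fixed mixing distribution. Here the threshold is an order statistic that moves into the tail, the least favorable mixture moves with it, and the worst-case constant is found explicitly.

Section 2 describes the model. Section 3 gives the correction and its risk, Section 4 the lower bound, and Section 5 the consequences for prediction accuracy. Section 6 discusses limitations. All proofs are in the appendices.

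## 2. Diagonal Discriminant Analysis after Gene Selection

We observe $n_k$ independent samples from $N\{\boldsymbol\mu_k,\mathrm{diag}(\sigma_1^2,\ldots,\sigma_G^2)\}$ for $k=1,\ldots,K$. All means and variances are unknown. Put $n=\sum_kn_k$ and $\nu=n-K$. For gene $i$, let $\bar x_{ki}$ be the class means, $\bar x_i$ the overall mean, and $\hat\sigma_i^2$ the pooled variance. Define

$$BSS_i=\sum_kn_k(\bar x_{ki}-\bar x_i)^2,\qquad WSS_i=\nu\hat\sigma_i^2,\qquad F_i=BSS_i/WSS_i .$$

For $1\leq p<G$, let $S$ index the $p$ largest ratios, and let $F_{(p)}$ be the smallest of these.

With equal prior probabilities, a new observation $\boldsymbol y$ is assigned to the class that minimizes $\hat d_k(\boldsymbol y)-b_k$, where

$$\hat d_k(\boldsymbol y)=\sum_{i\in S}(y_i-\bar x_{ki})^2/\hat\sigma_i^2$$

and the offsets $b_k$ may depend on the training data. DLDA has $b_k=0$. BLDA, after its scores are multiplied by $\nu/(\nu-2)$, has $b_k=\nu p/\{(\nu-2)n_k\}$.

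Given the training data, $\hat d_j-\hat d_k$ is normal. Its mean is $B_{jk}-m_{jk}$ if $\boldsymbol y$ is from class $j$, and $B_{jk}+m_{jk}$ if $\boldsymbol y$ is from class $k$. Its variance is $\Gamma_{jk}$ in both cases. Writing $w_i=(\bar x_{ji}-\bar x_{ki})/\hat\sigma_i^2$, these quantities are

$$B_{jk}=\sum_{i\in S}w_i(\bar x_{ji}+\bar x_{ki}-\mu_{ji}-\mu_{ki}),\qquad m_{jk}=\sum_{i\in S}w_i(\mu_{ji}-\mu_{ki}),\qquad \Gamma_{jk}=4\sum_{i\in S}w_i^2\sigma_i^2 .$$

Thus $B_{jk}$ is the bias that $b_j-b_k$ should remove. For a gene set fixed in advance, the BLDA offsets satisfy $b_j-b_k=E(B_{jk})$.

When $K=2$ we drop the subscripts and call $U=b_1-b_2$ the decision boundary. The class-weighted accuracy (CWA), with equal weights, is

$$CWA(U)=\frac12E\left\{\Phi\left(\frac{m+U-B}{\sqrt\Gamma}\right)+\Phi\left(\frac{m-U+B}{\sqrt\Gamma}\right)\right\}.\tag{1}$$

Whenever $m>0$, the expression in braces is maximized at $U=B$.

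## 3. Selection-Corrected Diagonal Discriminant Analysis

We propose the offsets

$$b_k^*=\frac{\nu}{\nu-2}\left[\frac p{n_k}+\sum_{i\notin S}\left(\frac{F_i}{F_{(p)}}\right)^{\nu/2-1}\left\{\frac1{n_k}+(\nu-2)\frac{(\bar x_{ki}-\bar x_i)^2}{BSS_i}\right\}\right].\tag{2}$$

The first term is the BLDA offset. The second uses the training data of the discarded genes, so a new sample still needs to be measured on only $p$ genes. For $K=2$, the boundary is

$$U^*=\frac{\nu}{\nu-2}\left(\frac1{n_1}-\frac1{n_2}\right)p^*,\qquad p^*=p+(\nu-1)\sum_{i\notin S}\left(\frac{F_i}{F_{(p)}}\right)^{\nu/2-1}.\tag{3}$$

This is the BLDA boundary with $p$ replaced by an effective number of genes.

**Theorem 1.** *Let $K\geq2$, $\nu\geq3$, and $1\leq p<G$.*

*(i) For all means and variances, $E(b_j^*-b_k^*)=E(B_{jk})$ for every pair $j,k$. Up to null sets, no other function of the class means and pooled variances has this expectation for all parameters.*

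*(ii) No estimator of the score $\sum_{i\in S}(y_i-\mu_{ki})^2/\sigma_i^2$ has mean error zero for all $\boldsymbol y$ and all parameters.*

For fixed genes, BLDA provides both unbiased scores and unbiased boundaries. Theorem 1 shows that after selection the second property can be restored and the first cannot.

From now on $K=2$. We measure a boundary by its quadratic risk relative to the variance that the test sample contributes to the score:

$$R(U)=\frac{E(U-B)^2}{E(\Gamma)}.$$

**Theorem 2.** *Let $K=2$ and $n\geq7$. For all $1\leq p<G$ and all means and variances,*

$$R(U^*)\leq R^*:=\frac1n+\frac{(n-3)(n_2-n_1)^2}{4nn_1n_2}.\tag{4}$$

The proofs are in Appendices A and B. The bound involves neither $G$ nor $p$. For class sizes 19 and 58, those of the lymphoma data analyzed by Huang et al., it is about $0.34$.

## 4. A Sharp Lower Bound

The next result compares $U^*$ with all boundaries, biased or not.

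**Theorem 3.** *Let $K=2$, fix $n_1,n_2$ with $n\geq7$, and let $p\to\infty$ and $p/G\to0$.*

*(i) With the infimum taken over all measurable functions of the training data on all $G$ genes,*

$$\inf_U\ \sup_{\boldsymbol\mu_1,\boldsymbol\mu_2,\boldsymbol\sigma}R(U)\longrightarrow R^*.$$

*(ii) If $U$ is the DLDA or BLDA boundary, then at $\boldsymbol\mu_1=\boldsymbol\mu_2$,*

$$\liminf\frac{R(U)}p\geq\frac{\nu(\nu-4)}{(\nu-2)^2}\left(R^*-\frac1n\right).$$

The proof is in Appendix C. No further relation between $p$ and $G$ is required. For an unbalanced design, (3) therefore reduces the worst-case risk of BLDA by a factor of order at least $p$, and no further constant factor can be gained.

The obstruction has a simple source. A large $F$-ratio may come from a large effect or from a small sample variance, and only the second kind contributes much to $B$. A small unknown admixture of large effects can imitate the sampling fluctuations of the second kind.

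## 5. Prediction Accuracy

Let $\delta=\sum_{i=1}^G(\mu_{1i}-\mu_{2i})^2/\sigma_i^2$ be the total signal.

**Theorem 4.** *In the setting of Theorem 3, suppose that $|\mu_{1i}-\mu_{2i}|/\sigma_i\leq H$ for all $i$, with $H$ fixed.*

*(i) If $\delta\sqrt p/G\to\infty$, then $CWA(U^*)\to1$.*

*(ii) If $\delta\sqrt p/G$ is bounded, then $\limsup CWA(U)<1$ for every sequence of boundaries, including those that use the true parameters.*

*(iii) If $n_1<n_2$, there is $c_0>0$, depending only on $n_1,n_2,H$, such that the CWA of both DLDA and BLDA tends to $1/2$ whenever $\delta\leq c_0G$.*

The proof is in Appendix D. Under these assumptions, $U^*$ classifies consistently whenever any boundary does. For an unbalanced design with $G/\sqrt p\ll\delta\leq c_0G$, BLDA performs at chance level, while the same scores with boundary (3) have accuracy tending to one. One example is a sufficiently small fixed fraction of genes with a common nonzero standardized effect.

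## 6. Discussion

The discarded genes carry enough information to remove the selection bias of the diagonal linear boundary exactly. Theorems 1 and 2 are finite-sample results. Theorems 3 and 4 hold the class sizes fixed, as does the asymptotic analysis of Huang et al. Their limits require $(G/p)^{2/\nu}$ to be large, so we do not claim that $U^*$ is optimal when $n$ is large relative to $\log(G/p)$. Nor do we claim that it improves on BLDA at every parameter.

The lower bounds concern the choice of boundary for the given genes and scores. They do not apply to classifiers that change the scores. Independence of the genes and equality of the class variances are used throughout. Correlated genes, the quadratic rule, and a numerical comparison are not treated here.

## Appendix A

### Proof of Theorem 1

Throughout the appendices, $\alpha=\nu/2$. The $\chi^2_d$ distribution function $Q_d$ and density $q_d$ satisfy

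$$uq_d(u)=d\,q_{d+2}(u),\qquad Q_d=Q_{d+2}+2q_{d+2}.\tag{A1}$$

Let $\tau_i$ be the $p$th largest ratio among the genes other than $i$. It is independent of gene $i$. Almost surely, $i\in S$ if and only if $F_i>\tau_i$, and $\tau_i=F_{(p)}$ for $i\notin S$.

(i) It suffices to treat one gene with a fixed threshold $\tau>0$. Drop the subscript $i$ and put

$$W=\frac{WSS}{\sigma^2},\quad u=\frac{BSS}{\tau\sigma^2},\quad z_k=\bar x_k-\bar x,\quad I=1\{F>\tau\},\quad \rho=(F/\tau)^{\alpha-1}1\{F<\tau\}.$$

Then $W\sim\chi^2_\nu$ is independent of the class means, and $F/\tau=u/W$. Integrating over $W$ gives

$$E(I\mid u)=Q_\nu(u),\qquad E(I/W\mid u)=\frac{Q_{\nu-2}(u)}{\nu-2},\qquad E(\rho\mid u)=2q_\nu(u).\tag{A2}$$

The expected contribution of this gene to $B_{jk}$ is therefore

$$\frac{\nu}{(\nu-2)\sigma^2}E\left[(\bar x_j-\bar x_k)Q_{\nu-2}(u)\{(\bar x_j-\mu_j)+(\bar x_k-\mu_k)\}\right].$$

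The function $(\bar x_j-\bar x_k)Q_{\nu-2}(u)$ is Lipschitz in the class means, and $\partial BSS/\partial\bar x_k=2n_kz_k$. By the identity of Stein (1981), the last display equals

$$\frac\nu{\nu-2}E\left\{\left(\frac1{n_j}-\frac1{n_k}\right)Q_{\nu-2}(u)+2uq_{\nu-2}(u)\frac{z_j^2-z_k^2}{BSS}\right\}.$$

By (A1) and (A2), this is

$$\frac\nu{\nu-2}E\left\{\left(\frac1{n_j}-\frac1{n_k}\right)(I+\rho)+(\nu-2)\rho\,\frac{z_j^2-z_k^2}{BSS}\right\}.$$

Taking $\tau=\tau_i$ and summing over genes gives $E(B_{jk})=E(b_j^*-b_k^*)$. Uniqueness follows because the class means and pooled variances form a complete sufficient statistic.

(ii) Suppose such an estimator exists. Half its second difference in $y_1$ is unbiased for $P(1\in S)/\sigma_1^2$. By sufficiency, we may take this to be a function $\varphi(WSS_1,\mathcal Y)$, where $\mathcal Y$ contains all the other sufficient statistics. Gene 1 is selected when $WSS_1<w_0$, where $w_0=BSS_1/\tau_1\in(0,\infty)$ is a function of $\mathcal Y$.

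For fixed $\sigma_1$, $\mathcal Y$ is complete and independent of $WSS_1$. Hence, for almost every $\mathcal Y$ and all positive rational $z=1/(2\sigma_1^2)$,

$$
\begin{aligned}
\int_0^\infty\varphi(w,\mathcal Y)w^{\alpha-1}e^{-zw}dw&=2z\int_0^{w_0}w^{\alpha-1}e^{-zw}dw\\
&=(\nu-2)\int_0^{w_0}w^{\alpha-2}e^{-zw}dw-2w_0^{\alpha-1}e^{-zw_0}.
\end{aligned}
$$

The left side is the Laplace transform of an absolutely continuous signed measure. The right side is that of a signed measure with an atom at $w_0$. This contradicts the uniqueness of Laplace transforms. ∎

## Appendix B

### Proof of Theorem 2

Put $s=1/n_1+1/n_2$ and $\kappa=(n_2-n_1)/n$, so that $\kappa s=1/n_1-1/n_2$. Let $\bar\mu_i=(n_1\mu_{1i}+n_2\mu_{2i})/n$, and define

$$\theta_i=\frac{\mu_{1i}-\mu_{2i}}{\sigma_i\sqrt s},\quad X_i=\frac{\bar x_{1i}-\bar x_{2i}}{\sigma_i\sqrt s}=\theta_i+Z_i,\quad W_i=\frac{WSS_i}{\sigma_i^2},\quad e_i=\frac{\bar x_i-\bar\mu_i}{\sigma_i}.$$

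The variables $Z_i\sim N(0,1)$, $W_i\sim\chi^2_\nu$, and $e_i\sim N(0,1/n)$ are independent, and $F_i=X_i^2/W_i$. Set

$$a_i=1\{i\in S\}X_i/W_i,\qquad A^2=\sum a_i^2,\qquad V=\sum a_iZ_i,\qquad T=\sum a_i\theta_i.$$

Since $\bar x_{1i}+\bar x_{2i}-\mu_{1i}-\mu_{2i}=\sigma_i(\kappa\sqrt sZ_i+2e_i)$,

$$B=\nu\kappa sV+2\nu\sqrt s\sum a_ie_i,\qquad m=\nu sT,\qquad\Gamma=4\nu^2sA^2.\tag{A3}$$

Thus a boundary $U=\nu\kappa s\hat V$, with $\hat V$ a function of $\boldsymbol F=(F_1,\ldots,F_G)$, has

$$R(U)=\frac1n+\frac{\kappa^2s}4\,\frac{E(\hat V-V)^2}{E(A^2)}.\tag{A4}$$

The boundary $U^*$ corresponds to $V^*=p^*/(\nu-2)$, and $R^*=1/n+\kappa^2s(\nu-1)/4$. We must show that $E(V^*-V)^2\leq(\nu-1)E(A^2)$.

For $\tau\geq0$, define

$$v_i(\tau)=\frac{1\{F_i>\tau\}+(\nu-1)(F_i/\tau)^{\alpha-1}1\{F_i<\tau\}}{\nu-2},\qquad \xi_i(\tau)=v_i(\tau)-1\{F_i>\tau\}\frac{Z_iX_i}{W_i},$$

with $v_i(0)=1/(\nu-2)$. Then $V^*-V=\sum_i\xi_i(\tau_i)$. Also $|\xi_i(\tau)|\leq2+|Z_iX_i|/W_i$, which is square integrable because $\nu\geq5$.

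We have $E\xi_i(\tau)=0$ for every fixed $\tau$. This is immediate for $\tau=0$. For $\tau>0$, put $u=X_i^2/\tau$. Stein's identity, (A1), and (A2) show that both terms of $\xi_i(\tau)$ have expectation $E\{Q_\nu(u)+2(\nu-1)q_\nu(u)\}/(\nu-2)$.

*Step 1: The terms $\xi_i(\tau_i)$ are uncorrelated.* A similar property holds in priority sampling (Duffield, Lund, and Thorup, 2007), although there the unselected items contribute nothing.

Fix $i\ne j$ and condition on all other genes. Let $t_-$ be their $p$th largest ratio, or zero if $p=G-1$. Let $t_+$ be their $(p-1)$th largest ratio, or infinity if $p=1$. Then

$$\tau_i=\min\{\max(F_j,t_-),t_+\},$$

and symmetrically for $\tau_j$.

On the event $F_i>F_j$ we have $\xi_i(\tau_i)=\xi_i(t_-)$. Indeed, either $\tau_i=t_-$, or $F_i$ exceeds both thresholds, in which case $\xi_i$ takes the same value at both. Moreover, $\xi_j(\tau_j)$ has mean zero given gene $i$. Hence

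$$
\begin{aligned}
E\{\xi_i(\tau_i)\xi_j(\tau_j);F_i>F_j\}
&=E\{\xi_i(t_-)\xi_j(\tau_j);F_i>F_j\}\\
&=-E\{\xi_i(t_-)\xi_j(\tau_j);F_j>F_i\}\\
&=-E\{\xi_i(t_-)\xi_j(t_-);F_j>F_i\}.
\end{aligned}
$$

Adding the same identity with $i$ and $j$ exchanged gives

$$E\{\xi_i(\tau_i)\xi_j(\tau_j)\}=-E\xi_i(t_-)\,E\xi_j(t_-)=0.$$

*Step 2: A bound for one gene.* Fix $\tau>0$, drop the subscript, and write $I=1\{F>\tau\}$ and $a=IX/W$. We will use twice that $\theta E\varphi(X)\geq0$ if $\varphi$ is odd and nonnegative on $(0,\infty)$. First,

$$Ev=E(Za)=E(IF)-\theta Ea\leq E(IF).$$

Since $0\leq v\leq(\nu-1)/(\nu-2)$, and $v=1/(\nu-2)$ when $a\neq0$,

$$Ev^2-2E(vZa)\leq\frac{\nu-3}{\nu-2}Ev\leq E(IF).\tag{A5}$$

Next let

$$J(x)=E(a^2\mid X=x)=\frac{x^2Q_{\nu-4}(x^2/\tau)}{(\nu-2)(\nu-4)}.$$

By (A1) and (A2),

$$xJ'(x)=(\nu-2)J(x)-\frac{x^2Q_{\nu-2}(x^2/\tau)}{\nu-2}=(\nu-2)J(x)-E(IF\mid X=x).$$

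Stein's identity and $\theta EJ'(X)\geq0$ now give

$$E(Z^2a^2)=EJ(X)+E\{ZJ'(X)\}\leq EJ(X)+E\{XJ'(X)\}=(\nu-1)Ea^2-E(IF).\tag{A6}$$

Adding (A5) and (A6) yields $E\xi^2\leq(\nu-1)Ea^2$. Apply this conditionally on $\tau_i$, sum over $i$, and use Step 1. ∎

## Appendix C

### Proof of Theorem 3

Let $f_0(F)\propto F^{-1/2}(1+F)^{-\alpha-1/2}$ be the density of $F$ when $\theta=0$. Define $\tau_0$ by $G\int_{\tau_0}^\infty f_0=p$. Then $\tau_0\to\infty$, and $\tau_0^\alpha p/G$ has a positive finite limit. On the scale $x=F/\tau_0$,

$$\lambda_G(x):=\frac Gp\tau_0f_0(\tau_0x)=\alpha_G\,x^{-1/2}(x+\tau_0^{-1})^{-\alpha-1/2}\longrightarrow\lambda(x):=\alpha x^{-\alpha-1},\tag{A7}$$

where $\alpha_G\to\alpha$. Note that $\alpha>2$. We need two lemmas.

**Lemma 1.** *Let $M(t)=E|t+Z|^\nu$ and $\omega(t)=tM'(t)/\{\nu M(t)\}$. For one gene, put $t=\theta\{F/(1+F)\}^{1/2}$. The density of $F$ is $f_0\ell_\theta$, where*

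$$\ell_\theta(F)=\exp\left\{-\frac{\theta^2}{2(1+F)}\right\}\frac{M(t)}{M(0)}.$$

*Moreover,*

$$E\left(\frac{\theta X}W\,\Big|\,F\right)=(1+F)\omega(t),\qquad E\left(\frac{X^2}{W^2}\,\Big|\,F\right)=\frac{F(1+F)\{1-\omega(t)\}}{\nu-1}.$$

*The function $\omega$ is even, takes values in $[0,1]$, and tends to one at infinity. On bounded sets, $\omega(t)/t^2$ is bounded above and away from zero.*

*Proof.* Let $Y=\mathrm{sign}(X)(X^2+W)^{1/2}$. At $\theta=0$, $Y$ is independent of $F$ and has density $|y|^\nu\phi(y)/M(0)$. The likelihood ratio is $\exp(\theta X-\theta^2/2)=\exp(tY-\theta^2/2)$. This gives $\ell_\theta$, and shows that $Y$ given $F$ has density $|y|^\nu\phi(y-t)/M(t)$.

The conditional moments follow from $\theta X/W=(1+F)t/Y$, from $X^2/W^2=F(1+F)/Y^2$, and from Stein's identity in the form

$$M(t)-tM'(t)/\nu=(\nu-1)E|t+Z|^{\nu-2}.$$

This identity also gives $\omega\leq1$ and $\omega(t)\to1$. The other claims hold because $M$ is smooth and even, with $M''>0$. ∎

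In particular, for every $\boldsymbol\theta$,

$$(\nu-1)E(A^2)\leq E\sum_{i\in S}F_i(1+F_i).\tag{A8}$$

**Lemma 2.** *Suppose the $F_i$ are independent with densities at most $Cf_0$, where $C$ is fixed. Let $S_0=\{i:F_i>\tau_0\}$, $N=|S_0|$, and $\zeta=E|N-p|/p$. Then*

$$E\sum_{i\in S\triangle S_0}(1+F_i)=O(p\tau_0\sqrt\zeta),$$

$$E\sum_{i\in S}F_i(1+F_i)\leq E\sum_{i\in S_0}F_i(1+F_i)+p\tau_0(1+\tau_0)\zeta=O(p\tau_0^2).$$

*Proof.* By (A7), $\zeta=O(1)$ and $E\sum_{S_0}(1+F_i)^2=O(p\tau_0^2)$. The two sets are nested and differ in $|N-p|$ elements. On $S\setminus S_0$, use $F_i\leq\tau_0$. On $S_0\setminus S$, use the Cauchy–Schwarz inequality. ∎

(i) Theorem 2 gives the upper bound. We prove the lower bound in three steps.

*Step 1: Removing the nuisance parameters.* Fix $G$ and $p$. Take a finitely supported prior on $\boldsymbol\theta$ that is invariant under coordinate sign changes. We claim that

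$$\inf_U\sup R(U)\geq\frac1n+\frac{\kappa^2s}4\,\frac{E\,\mathrm{var}(V\mid\boldsymbol F)}{E(A^2)},\tag{A9}$$

where the expectations on the right include the prior.

Independently, give each $\log\sigma_i^2$ the uniform prior on $[-L,L]$ and each $\bar\mu_i$ the uniform prior on $[-e^L,e^L]$. By (A3), $B$ and $\Gamma$ depend only on $\Omega=(\theta_i,Z_i,W_i,e_i)_{i\leq G}$, whose law does not involve $L$. The sufficient statistic consists of $\boldsymbol F$, the signs of the $X_i$, and

$$\log WSS_i=\log\sigma_i^2+\log W_i,\qquad \bar x_i=\bar\mu_i+\sigma_ie_i.$$

Given $\Omega$, the law of the displayed variables is within total variation distance $\sum_i(|\log W_i|/L+|e_i|e^{-L/2})$ of a law that does not depend on $\Omega$.

It follows that the Bayes risk for estimating $B$ tends to $E\,\mathrm{var}(B\mid\boldsymbol F,\text{signs})$ as $L\to\infty$. For a bounded target this is a direct consequence of the total variation bound. It extends to $B$ because truncating the target changes the square root of any Bayes risk by at most the $L^2$ norm of the truncation error.

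Changing the sign of $(\theta_i,Z_i,e_i)$ preserves $\boldsymbol F$, $B$, and the law of $\Omega$. The signs are therefore independent of $(\boldsymbol F,B)$. By (A3), the limiting Bayes risk is

$$\nu^2\kappa^2s^2E\,\mathrm{var}(V\mid\boldsymbol F)+4\nu^2sE(A^2)/n.$$

For every $U$, each of these Bayes risks is at most $\sup R(U)\cdot E(\Gamma)$. This proves (A9).

*Step 2: The prior.* Fix finitely many distinct numbers $\gamma_j>0$, nonzero real numbers $c_j$, and $0<\epsilon<1$. Implied constants below may depend on $\nu$, the $\gamma_j$, and the $c_j$, but not on $\epsilon$.

Let $\eta$ have density proportional to $\cos^2(\pi\eta/\epsilon)$ on $|\eta|<\epsilon/2$, and put $\pi_j=\epsilon|c_j|+\eta c_j>0$. Given $\eta$, draw the $\theta_i$ independently. With probability $\pi_jp/G$, set $\theta_i=\pm(\gamma_j\tau_0)^{1/2}$ with a fair random sign. With the remaining probability, set $\theta_i=0$. This is a valid prior for large $G$.

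Let $r_j(x)$ and $\omega_j(x)$ denote $(p/G)\ell_\theta(F)$ and $\omega(t)$ at $\theta^2=\gamma_j\tau_0$ and $F=\tau_0x$. By Lemma 1,

$$0\leq r_j(x)\leq C\exp\left\{-\frac{\gamma_j}{2(x+\tau_0^{-1})}\right\},\qquad r_j(x)\to C_je^{-\gamma_j/(2x)},\qquad\omega_j(x)\to1,\tag{A10}$$

with $C_j>0$. The limits hold for every $x>0$, and uniformly for $x\geq1$. Define

$$h(x)=\sum_jc_jC_je^{-\gamma_j/(2x)}.$$

Given $\eta$, the $F_i$ are independent with density $f_0\Lambda_\eta$, where

$$\Lambda_\eta=1+\sum_j\pi_j(r_j-p/G).$$

Uniformly in $x$ and $\eta$, we have $\Lambda_\eta=1+O(\epsilon)$ and $\Lambda_\eta\geq1-o(1)$. Under $f_0$, each $r_j$ has mean $p/G$. The Fisher information about $\eta$ in $\boldsymbol F$ is therefore

$$\mathcal I(\eta)=G\int\frac{(\partial_\eta\Lambda_\eta)^2}{\Lambda_\eta}f_0\leq\{1+o(1)\}\,p\int_0^\infty\Big(\sum_jc_jr_j\Big)^2\lambda_G=p\left\{\int_0^\infty h^2\lambda+o(1)\right\}.\tag{A11}$$

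The last step uses dominated convergence: by (A7) and (A10), $r_j^2\lambda_G\leq C\min(x^{-1/2},x^{-\alpha-1})$.

Lemma 2 applies given $\eta$, with $\zeta=O(\epsilon)+o(1)$. Together with (A8), it gives

$$(\nu-1)E(A^2)\leq p\tau_0^2\left\{\int_1^\infty x^2\lambda+O(\epsilon)+o(1)\right\}.\tag{A12}$$

*Step 3: The information inequality.* Since $ZX/W=F-\theta X/W$, Lemma 1 gives

$$\psi(\boldsymbol F,\eta):=E(V\mid\boldsymbol F,\eta)=\sum_{i\in S}g_\eta(F_i),\qquad g_\eta(F)=F-(1+F)\frac{\sum_j\pi_jr_j\omega_j}{\Lambda_\eta}.$$

We apply the van Trees argument (Gill and Levit, 1995) to this data-dependent target. Let $\Psi$ be the $\eta$-derivative of the log joint density of $(\boldsymbol F,\eta)$, and let $\hat V=E(V\mid\boldsymbol F)$. Integration by parts in $\eta$, with $\boldsymbol F$ and hence $S$ fixed, gives $E\{(\hat V-\psi)\Psi\}=E(\partial_\eta\psi)$. By the Cauchy–Schwarz inequality,

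$$E\,\mathrm{var}(V\mid\boldsymbol F)\geq E(\hat V-\psi)^2\geq\frac{\{E(\partial_\eta\psi)\}^2}{E\mathcal I(\eta)+4\pi^2/\epsilon^2}.\tag{A13}$$

To evaluate the numerator, differentiate $g_\eta$:

$$-\frac{\partial_\eta g_\eta(F)}{1+F}=\frac{\sum_jc_jr_j\omega_j}{\Lambda_\eta}-\frac{(\sum_j\pi_jr_j\omega_j)\sum_jc_j(r_j-p/G)}{\Lambda_\eta^2}.$$

By (A10), the right side is uniformly bounded. It equals $h(x)+O(\epsilon)+o(1)$ uniformly for $x\geq1$. Replacing $S$ by $S_0$ through Lemma 2, we obtain

$$-E(\partial_\eta\psi)=p\tau_0\left\{\int_1^\infty xh\lambda+O(\sqrt\epsilon)+o(1)\right\}.\tag{A14}$$

Insert (A11)–(A14) into (A9). Let $p\to\infty$, and then let $\epsilon\to0$. The result is

$$\liminf\,\inf_U\sup R(U)\geq\frac1n+\frac{\kappa^2s(\nu-1)}4\cdot\frac{\left(\int_1^\infty xh\lambda\right)^2}{\int_0^\infty h^2\lambda\ \int_1^\infty x^2\lambda}.\tag{A15}$$

Finally, the functions $e^{-\gamma/(2x)}$, $\gamma>0$, span a dense subspace of $L^2(\lambda)$. Indeed, if $\varphi$ is orthogonal to all of them, then $\varphi(1/u)u^{\alpha-1}$ has an absolutely convergent Laplace transform that vanishes on $(0,\infty)$, so $\varphi=0$. We may therefore let $h$ approach $x1\{x>1\}$, which belongs to $L^2(\lambda)$ because $\alpha>2$. The last fraction in (A15) then tends to one, which proves (i).

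(ii) At $\boldsymbol\theta=0$ we have $V=\sum_SF_i$ and $\zeta\to0$. Lemma 2, (A7), and (A8) give

$$EV=p\tau_0\left\{\frac\alpha{\alpha-1}+o(1)\right\},\qquad(\nu-1)E(A^2)\leq p\tau_0^2\left\{\frac\alpha{\alpha-2}+o(1)\right\}.$$

DLDA and BLDA correspond to $\hat V=0$ and $\hat V=p/(\nu-2)$, both of which are $o(p\tau_0)$. The claim follows from (A4) and $E(\hat V-V)^2\geq(\hat V-EV)^2$. ∎

## Appendix D

### Proof of Theorem 4

Constants in this appendix depend only on $n_1,n_2,H$. The $\theta_i$ are bounded, so by Lemma 1 the $\ell_{\theta_i}$ are bounded above and away from zero. By (A7), there are constants $0<c_1<c_2$ such that, eventually, the expected number of ratios above $c_1\tau_0$ is at least $2p$ and the expected number above $c_2\tau_0$ is at most $p/2$. Chebyshev's inequality then gives, with probability tending to one,

$$\{i:F_i>c_2\tau_0\}\subset S\subset\{i:F_i>c_1\tau_0\}.\tag{A16}$$

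By (A8) and Lemma 2, $E(A^2)=O(p\tau_0^2)$. For a lower bound on $A^2$, recall that $a_i^2=F_i(1+F_i)/Y_i^2$ for $i\in S$, with $Y_i$ as in the proof of Lemma 1. Given $\boldsymbol F$, the events $|Y_i|\leq1$ are independent and have probabilities bounded away from zero. With (A16), this shows that $A^2\geq cp\tau_0^2$ with probability tending to one. Hence $\sqrt\Gamma$ has exact order $\sqrt p\,\tau_0$ in probability.

Given $\boldsymbol F$, the variance of $T$ is at most $CE(A^2\mid\boldsymbol F)$. By Lemma 1, its conditional mean lies between two positive constant multiples of $\sum_S\theta_i^2F_i$. For $l=1,2$, the sum $\sum_i\theta_i^2F_i1\{F_i>c_l\tau_0\}$ has mean of exact order $p\tau_0\delta/G$ and variance $O(p\tau_0^2)$. Thus (A16) yields

$$c\,\frac{p\tau_0\delta}G-O_P(\sqrt p\,\tau_0)\leq T\leq C\,\frac{p\tau_0\delta}G+O_P(\sqrt p\,\tau_0).\tag{A17}$$

(i) By (A3) and (A17), $m/\sqrt\Gamma\to\infty$ in probability. Theorem 2 gives $(U^*-B)/\sqrt\Gamma=O_P(1)$. The claim follows from (1).

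(ii) For every $U$, equation (1) is at most $E\,\Phi\{\max(m,0)/\sqrt\Gamma\}$. By (A17), the argument of $\Phi$ is bounded in probability. The expectation is therefore bounded away from one.

(iii) Since $V=\sum_SF_i-T$, equation (A3) gives

$$B\pm m=\nu s\Big\{\kappa\sum_{i\in S}F_i-(\kappa\mp1)T\Big\}+O_P(\sqrt p\,\tau_0).$$

Here $\kappa>0$, and $\sum_SF_i\geq c_1p\tau_0$ on the event (A16). If $\delta\leq c_0G$ with $c_0$ small enough, (A17) shows that both $B+m$ and $B-m$ exceed $cp\tau_0$ with probability tending to one. The DLDA and BLDA boundaries are $O(p)=o(p\tau_0)$. Hence the first term in braces in (1) tends to zero in probability and the second tends to one, so the CWA tends to $1/2$. ∎
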